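# Curvature-Free Fast Optimization on Riemannian Manifolds and Matrix Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a composite function $F=f+g$ on an embedded manifold, when $F$ is convex with respect to the lifting onto tangent spaces. Chen, Sun, Gao and Hu stated an $O(1/k^2)$ bound for this problem that contains no curvature term. We show that their algorithm violates the bound, and we construct a method that does accelerate independently of the geometry. After $N$ proximal steps its error is $O(LR^2(\log^*N)^2/N^2)$, where $L$ is the Euclidean Lipschitz constant of $\nabla f$, $R$ bounds the Euclidean distance to a minimizer, and $\log^*$ is the iterated logarithm. The constant is absolute, only the sum $F$ is assumed convex, and the feasible set may be singular. The rate is optimal up to the $\log^*$ factor. On a $C^2$ manifold with a bounded sublevel set, this factor disappears at the price of a number of extra steps that does not depend on the accuracy.

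## 1 Introduction

Constraints on the rank, determinant or orthogonality of a matrix are often handled by optimizing directly on the manifold or variety that they define. Large problems of this kind call for first-order methods, so it matters whether such methods can be as fast on a curved set as on a linear space.

In Euclidean space, Nesterov's method [2] and FISTA [3] have the optimal rate $O(1/k^2)$ [4]. Chen *et al.* [1] proposed a manifold version of FISTA, called FOA. They assumed that $F=f+g$ is convex with respect to the lifting operator $L_Y$, and their main theorem states that
$$F(X_k)-F(X_*)\le \frac{2\eta L\,\|L_{X_*}(X_0)\|^2}{(k+1)^2},\tag{1}$$
where $\eta$ is a backtracking factor and $L$ bounds the Hessian of $f$. The proof adds liftings at different base points as if the manifold were flat. We show in Section 4 that (1) is false.

Most later work assumes geodesic convexity. Zhang and Sra [5] obtained local acceleration. Kim and Yang [6] proved an $O(1/k^2)$ rate for iterates that stay in a bounded domain. Martínez-Rubio *et al.* [7, 8] and Zhou [9] gave methods that guarantee this containment. For composite functions, Huang and Wei [10] proved an $O(1/k)$ rate when $f$ and $g$ are each retraction-convex, and Feng *et al.* [11] obtained accelerated rates. These results depend on bounds for the curvature or for the distortion of the retraction. Criscitiello and Boumal [12] showed that dependence on curvature is unavoidable under geodesic convexity. Curvature-free acceleration is known in other settings, such as horospherical convexity [13] and Wasserstein space [14, 15].

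For smooth data, the convexity assumed in [1] is stronger than geodesic convexity, so the lower bound of [12] does not apply to it. To our knowledge, no correct curvature-free accelerated rate is known under this assumption. We prove the following.

1. On every closed feasible set, accuracy $\varepsilon$ is reached in $O(Q\log^*Q)$ proximal steps, where $Q=2+\sqrt{LR^2/\varepsilon}$. No curvature, injectivity radius, diameter, Riemannian distance or Lipschitz constant of $g$ enters the bound (Theorem 1).
2. On a $C^2$ manifold with a bounded sublevel set, the same algorithm needs the optimal $O(Q)$ steps plus a term independent of $\varepsilon$. The geometry thus enters additively, whereas it multiplies the accelerated bounds in [6–9] (Theorem 2).
3. For smooth objectives and a subclass of composite ones, a change in the momentum step of FOA recovers the constant of FISTA with one gradient per iteration (Theorem 3).

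Several ingredients are borrowed. The outer iteration combines Nesterov's coupling with level cuts, in the spirit of Lan [16]. Projection onto a halfspace obtained from an inexact proximal step goes back to Solodov and Svaiter [17]; see also [18]. Varying the proximal parameter resembles De Giorgi's variational interpolation [19]. The main new ingredient is the search in Algorithm 1, together with its amortized analysis.

Section 2 fixes notation. Section 3 gives the algorithms and theorems, Section 4 gives examples, and Section 5 concludes. The main proofs are in Appendix A.

## 2 Notations and Preliminaries

### 2.1 Notations

Let $\mathcal E$ be a Euclidean space, for example a matrix space with the Frobenius inner product. We write $B(X,r)$ for a closed ball and $\Pi_S(Y)$ for any nearest point to $Y$ in a closed set $S$. With $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$, the iterated logarithm is $\log^*a=\min\{i:\tau_i\ge a\}$. It is at most $5$ for $a\le2^{65536}$.

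### 2.2 Riemannian Manifolds and Varieties

Let $\mathcal M\subset\mathcal E$ be nonempty and closed. To each $Y\in\mathcal M$ we attach a linear subspace $T_Y$ with orthogonal projector $\mathrm P_Y$. The *lifting operator* is
$$L_Y(X)=\mathrm P_Y(X-Y).$$
On a submanifold, $T_Y$ is the tangent space and this is the lifting of [1]. In general any subspaces are allowed. This covers, for instance, the singular points of the variety $\mathcal M_{\le r}$ of matrices of rank at most $r$.

For $F:\mathcal M\to\mathbb R$, we write $V\in\partial_{\mathcal M}F(Y)$ if there is $c\ge0$ such that
$$F(X)\ge F(Y)+\langle V,X-Y\rangle-c\|X-Y\|^2\qquad\text{for all }X\in\mathcal M.$$

## 3 The Curvature-Free Fast Optimization Algorithm

Consider the model
$$\min_{X\in\mathcal M}F(X)=f(X)+g(X)\tag{2}$$
under three assumptions.

1. The function $g:\mathcal M\to\mathbb R$ is lower semicontinuous, and $F$ attains its minimum $F_*$ at a point $X_*$.
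2. The function $f:\mathcal E\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$.
3. For all $X,Y\in\mathcal M$ and $V\in\partial_{\mathcal M}F(Y)$,
$$F(X)\ge F(Y)+\langle V,L_Y(X)\rangle.\tag{3}$$

In [1], $f$ and $g$ are also convex on $\mathcal E$, and (3) is imposed for $V\in\nabla f(Y)+\partial g(Y)$. The subdifferential is printed there at $X$, but the proof uses it at the base point of the lifting, and we read it that way. The next lemma shows that this setting is a special case of ours.

**Lemma 1.** *Let $g$ be convex on $\mathcal E$, and let $T_Y$ be the tangent space at $Y$ of a $C^1$ submanifold contained in $\mathcal M$. Then every $V\in\partial_{\mathcal M}F(Y)$ satisfies $\mathrm P_YV=\mathrm P_Y(\nabla f(Y)+\Gamma)$ for some $\Gamma\in\partial g(Y)$.*

*Proof.* Differentiating along a curve with initial velocity $\zeta\in T_Y$ gives $\langle V-\nabla f(Y),\zeta\rangle\le g'(Y;\zeta)$. By the Hahn–Banach theorem, the left side extends from $T_Y$ to a linear form $\langle\Gamma,\cdot\rangle\le g'(Y;\cdot)$ on $\mathcal E$. Hence $\Gamma\in\partial g(Y)$. ∎

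Fix a center $Y\in\mathcal E$, which need not be feasible. For $W\in\mathcal M$ and $0<\lambda L\le b$, let $U=\mathrm{Step}(W;\lambda,b)$ be any minimizer over $U\in\mathcal M$ of
$$\lambda\big(f(W)+\langle\nabla f(W),U-W\rangle+g(U)\big)+b\|U-W\|^2+\tfrac12\|U-Y\|^2.\tag{4}$$
This is one evaluation of the Euclidean proximal map of $g$ restricted to $\mathcal M$. As in [1], subproblems over $\mathcal M$ are assumed to be solved exactly. With $U$ we associate
$$V=\nabla f(U)-\nabla f(W)+\frac{Y-U+2b(W-U)}{\lambda},\qquad G=\mathrm P_UV.\tag{5}$$
Lemma 3 shows that $V\in\partial_{\mathcal M}F(U)$. By (3), the affine function $F(U)+\langle G,\cdot-U\rangle$ lies below $F$ on $\mathcal M$. If $G=0$, then $U$ is optimal and we stop, so we assume $G\ne0$ from now on. A *step* means one evaluation of (4), (5) and $F(U)$, or one projection onto $\mathcal M$.

The linearization error in (5) is proportional to the whole displacement $U-W$, while only a tangential component yields progress. Without a curvature bound the two cannot be compared. We therefore raise $\lambda$ from almost zero to order $1/L$. Repeated doubling would cost a logarithmic factor, so we normally take much longer leaps. If a leap moves the point too far, one of the skipped values of $\lambda$ gives enough progress to pay for visiting all of them.

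The leaps use the parameters
$$N_0=64,\qquad N_{i+1}=2^{N_i/4},\qquad b_i=N_i^{-4},\qquad\lambda_i=b_i/L.$$
Thus $\lambda_0=2^{-24}/L$ and $N_{i+1}\ge24N_i$. Moreover, $\log_2(\lambda_i/\lambda_{i+1})=N_i-4\log_2N_i$ is an integer between $1$ and $N_i$.

Given a current point $X\in\mathcal M$ and $\delta>0$, put
$$\theta=\frac{\delta^2}{\lambda_0},\qquad e(U)=F(U)-F(X)+2\theta,\qquad\sigma(U)=\frac{e(U)+\langle G,Y-U\rangle}{\|G\|}.$$
The *depth* $\sigma(U)$ is the signed distance from $Y$ to the halfspace on which the affine minorant is at most $F(X)-2\theta$. To *test* $U$ means the following. If $e(U)\le\theta$, return $U$ as a *descent point*. Otherwise, if $\sigma(U)>\delta$, return $U$ as a *cut*. Otherwise continue.

**Algorithm 1** (Search). *Input:* $X\in\mathcal M$, center $Y\in\mathcal E$, $\delta>0$.

1. Test $\mathrm{Step}(\Pi_{\mathcal M}(Y);\lambda_0,b_0)$.
2. Let $n\ge0$ be least with $N_n\ge\|X-Y\|/\delta$, and set $W_{n+1}=X$. For $i=n,\dots,0$:
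   - compute and test $W_i=\mathrm{Step}(W_{i+1};\lambda_i,b_i)$;
   - if $\|W_i-W_{i+1}\|>3\delta N_i^3$, go to line 3.
3. Set $m=\log_2(\lambda_i/\lambda_{i+1})$ and $U_0=W_{i+1}$. Perform the *doubling steps*
$$U_j=\mathrm{Step}(U_{j-1};2^j\lambda_{i+1},1/18),\qquad j=1,\dots,m.$$
Return the deepest of $U_1,\dots,U_m$ as a cut.

**Lemma 2.** *Algorithm 1 is well defined. It returns either a descent point, with $F(U)\le F(X)-\theta$, or a cut, with $\sigma(U)>\delta$. If it performs $m\ge1$ doubling steps, it returns a cut with $\sigma(U)^2\ge m\delta^2$.*

The outer method keeps a feasible point $X$ and an auxiliary point $Z\in\mathcal E$.

**Algorithm 2** (Curvature-free method for model (2)). *Input:* $X_0\in\mathcal M$, $L$, and $R>0$ with $R\ge\|X_0-X_*\|$.

1. Set $X=\mathrm{Step}(X_0;\lambda_0,b_0)$ with center $X_0$.
2. For the stages $K=2,4,8,\dots$, set $Z=X_0$ and $\delta^2=R^2/(2K^3)$, and repeat $8K$ times:
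   - call Algorithm 1 with $Y=(1-1/K)X+Z/K$;
   - if it returns a descent point $U$, set $X=U$;
   - if it returns a cut $U$, set $Z=\Pi_{B(X_0,R)}\big(Z-K\sigma(U)\,G/\|G\|\big)$.

A stage ends early if executing line 3 of Algorithm 1 would bring the number of doubling steps in that stage above $2K$.

Our main result is the following.

**Theorem 1.** *Under Assumptions 1–3, at the end of stage $K$ Algorithm 2 has used at most $K(16\log^*K+68)$ steps in total, and*
$$F(X)-F_*\le\frac{2^{24}LR^2}{K^2}.$$

Hence the error is $O(LR^2/k^2)$ after $k$ calls of Algorithm 1, and $O(LR^2(\log^*N)^2/N^2)$ after $N\ge2$ steps. The constants are absolute, and we have not optimized them.

The model contains smooth convex minimization on $\mathcal M=\mathcal E$, where a step uses at most two gradients. In high dimension, every deterministic first-order method for that problem has worst-case error $\Omega(LR^2/N^2)$ [4]. So only the $\log^*$ factor and the constant can be improved.

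If a target accuracy $\varepsilon$ is given, $R$ need not be known. For $K=2,4,\dots$, run Algorithm 2 through stage $K$ with $R^2=2^{-24}K^2\varepsilon/L$, interrupting it at the step bound of Theorem 1. The best point found is $\varepsilon$-optimal after $O(Q\log^*Q)$ steps, where $Q=2+\sqrt{L\|X_0-X_*\|^2/\varepsilon}$.

On a smooth manifold, line 1 of Algorithm 1 eventually always succeeds.

**Theorem 2.** *In addition to Assumptions 1–3, suppose that $\{X\in\mathcal M:F(X)\le F(X_0)\}\subset B(X_0,\Delta)$ for some $\Delta\ge R$, and that for some $\rho>0$*
$$\|(I-\mathrm P_U)(W-U)\|\le\frac{\|W-U\|^2}{2\rho}\qquad\text{for all }U,W\in\mathcal M\cap B(X_0,3\Delta).\tag{6}$$
*Put $\kappa=6\Delta/\rho$. Then the number of steps through stage $K$ is at most*
$$32K+\kappa(16\log^*\kappa+68).$$

On a closed $C^2$ submanifold, (6) holds for some $\rho>0$ by Taylor's formula and compactness. The algorithm does not use $\rho$ or $\Delta$.

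For some problems there is a simpler method with a small constant. Let $\mathcal M$ be a closed $C^1$ submanifold. At $Y_k\in\mathcal M$, consider either of the following local steps with parameter $\alpha_k>0$.

**(i)** Suppose $g=0$. Put $G_k=\mathrm P_{Y_k}\nabla f(Y_k)$, and take any $X_k\in\mathcal M$ with $F(X_k)\le F(Y_k)-\|G_k\|^2/(2\alpha_k)$.

**(ii)** Suppose $f$ satisfies (3) by itself, and each $L_Y$ maps $\mathcal M$ bijectively onto a convex set on which $g\circ L_Y^{-1}$ is convex. Take the step of FOA. That is, $\zeta_k=L_{Y_k}(X_k)$ minimizes
$$q_k(\zeta)=f(Y_k)+\langle\nabla f(Y_k),\zeta\rangle+\tfrac{\alpha_k}2\|\zeta\|^2+g(L_{Y_k}^{-1}\zeta),$$
and $\alpha_k$ is such that $F(X_k)\le q_k(\zeta_k)$. Put $G_k=-\alpha_k\zeta_k$.

**Algorithm 3** (Projected momentum). Set $Z_0=X_0$ and $t_0=0$. For $k=1,2,\dots$:

1. Set $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$ and $Y_k=\Pi_{\mathcal M}\big((1-1/t_k)X_{k-1}+Z_{k-1}/t_k\big)$.
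2. Take a local step with $\alpha_k\ge\alpha_{k-1}$.
3. Set $Z_k=Z_{k-1}-(t_k/\alpha_k)G_k$.

**Theorem 3.** *Under Assumptions 1–3, in cases (i) and (ii), the iterates of Algorithm 3 satisfy*
$$F(X_k)-F_*\le\frac{2\alpha_k\|X_0-X_*\|^2}{(k+1)^2}\qquad(k\ge1).$$

If the local step succeeds for every $\alpha\ge L_{\mathcal M}$, backtracking by a factor $\eta$ gives $\alpha_k\le\max\{\alpha_0,\eta L_{\mathcal M}\}$. Unlike $L$, the constant $L_{\mathcal M}$ can depend on the curvature. Theorem 1 removes this dependence as well.

## 4 Examples on Manifolds and Low Rank Matrix Varieties

### 4.1 A counterexample for FOA

**Proposition 1.** *Under the assumptions of [1], FOA can violate (1). This remains so if $\|L_{X_*}(X_0)\|$ is replaced by $\|X_0-X_*\|$ and the bound is multiplied by any fixed constant.*

*Proof.* Let $\mathcal M\subset\mathbb R^2$ be the graph of $h(s)=\frac12\sqrt{1+s^2}$, and let $f(x_1,x_2)=x_2$ and $g=0$. Every $L>0$ bounds the Hessian of $f$. If $\nu$ is the upward unit normal at $Y$, convexity of $h$ gives
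$$F(X)-F(Y)-\langle\nabla f,L_Y(X)\rangle=\langle\nabla f,\nu\rangle\langle\nu,X-Y\rangle\ge0.$$
Since $|h'|<1/2$, each $L_Y$ is a diffeomorphism from $\mathcal M$ onto $T_Y$. The FOA step from $X_0=(s,h(s))$, $s>0$, is therefore the unique point
$$S_\alpha=L_{X_0}^{-1}(-\mathrm P_{X_0}\nabla f/\alpha).$$
It equals $X_*=(0,\frac12)$ only for $\alpha=h'(s)/\big(s+h'(s)(h(s)-\frac12)\big)$. This value is positive, continuous in $s$, and tends to $0$ as $s\to\infty$. Fix $s$ so that it is not an integer power of $2$.

We have $S_\alpha\to X_0$ as $\alpha\to\infty$ and $F(S_\alpha)\to\infty$ as $\alpha\to0$. Hence $c=\inf_{j\in\mathbb Z}F(S_{2^j})-F_*>0$. Run FOA with $\eta=2$ and $\alpha_0=L=2^{-j}$. Then $F(X_1)-F_*\ge c$ for every $j$, while the bound tends to $0$ as $j\to\infty$. ∎

### 4.2 Problems satisfying the assumptions

We verify (3) in three examples, using Lemma 1 in each.

*Unbounded curvature.* Let $\mathcal M=\{(x,w)\in\mathbb R^3\times\mathbb R^d:x_3=cx_1x_2\}$ and $F=\frac12(x_1^2+x_2^2+2x_3^2)+H(w)$, where $H$ is any convex composite function with a minimizer. All Euclidean subgradients of $F$ at points of $\mathcal M$ are tangent, so (3) holds. A sectional curvature at the minimizer equals $-c^2$, and the curvature factors in [6–9] diverge as $c\to\infty$. The bound of Theorem 1 does not depend on $c$.

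*Fixed determinant.* Let $\mathcal M$ consist of the positive definite $p\times p$ matrices of determinant one. Let $F$ be a convex composite function on symmetric matrices that is nondecreasing in the Loewner order. Its subgradients are positive semidefinite, so their normal components at $Y$ are nonnegative multiples of $Y^{-1}$. The arithmetic–geometric mean inequality gives $\langle Y^{-1},X-Y\rangle=\operatorname{tr}(Y^{-1}X)-p\ge0$, and (3) follows.

*Low rank.* On $\mathcal M_{\le r}$ with $g=\omega\|\cdot\|_*$, $\omega\ge0$, problem (4) is solved by soft-thresholding the $r$ leading singular values of one matrix. Let $T_Y$ be tangent to the fixed-rank manifold through $Y$, and let $f(X)=\frac12\langle X,AX+XB\rangle$ with $A,B\succeq0$. Then $\nabla f(Y)\in T_Y$, and $\mathrm P_Y$ maps $\partial g(Y)$ into itself. So (3) holds on the whole singular variety. This example only illustrates the assumption, since $0$ is a minimizer. We do not claim that (3) holds for general matrix completion or low-rank representation models.

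## 5 Conclusions

Convexity with respect to the lifting operator permits acceleration independently of the geometry, although FOA does not satisfy the bound stated for it. The proposed method is optimal up to an iterated logarithm on arbitrary closed sets. On $C^2$ manifolds with a bounded sublevel set it is optimal up to an additive term. Theorems 1 and 2 are oracle complexity results with exact subproblems and a large constant, and we make no claim about numerical performance. We do not know whether the $\log^*$ factor is necessary.

## Appendix A

For a fixed center $Y$, put
$$\Psi_\lambda(U)=\lambda e(U)+\tfrac12\|U-Y\|^2.$$
Recall that $e$ is $F$ minus a constant. That constant plays no role in (7) and (8).

**Lemma 3.** *Let $0<\lambda L\le b$. Then $U=\mathrm{Step}(W;\lambda,b)$ exists and $V\in\partial_{\mathcal M}F(U)$. With $d=\|U-W\|$, we have $\|\lambda V-(Y-U)\|\le3bd$. For all $X'\in\mathcal M$,*
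$$\Psi_\lambda(U)+\tfrac b2d^2\le\Psi_\lambda(X')+\tfrac{3b}2\|X'-W\|^2,\tag{7}$$
$$\Psi_\lambda(X')\ge\Psi_\lambda(U)-3bd\,\|X'-U\|-\tfrac{3b}2\|X'-U\|^2.\tag{8}$$
*With $\gamma=\lambda\|G\|$,*
$$\sigma(U)\gamma\ge\lambda e(U)+\gamma^2-3bd\gamma.\tag{9}$$
*In particular, if $\sigma(U)\le\bar\sigma$, then*
$$\lambda e(U)\le\tfrac12(\bar\sigma^2+9b^2d^2).\tag{10}$$

*Proof.* Up to a constant, (4) equals $\Psi_\lambda+\phi$, where
$$\phi(X')=\lambda\big(f(W)+\langle\nabla f(W),X'-W\rangle-f(X')\big)+b\|X'-W\|^2.$$
Since $\lambda L\le b$, the gradient of $\phi$ is $3b$-Lipschitz and vanishes at $W$, and
$$\tfrac b2\|X'-W\|^2\le\phi(X')\le\tfrac{3b}2\|X'-W\|^2.$$
As $F\ge F_*$, the objective is coercive and lower semicontinuous on the closed set $\mathcal M$. So a minimizer exists, and
$$\Psi_\lambda(U)+\phi(U)\le\Psi_\lambda(X')+\phi(X').$$
This gives (7).

Put $\xi=\nabla\phi(U)$. Then $\|\xi\|\le3bd$, and (5) reads $\lambda V=Y-U-\xi$. Expanding $\phi$ at $U$ gives
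$$\Psi_\lambda(X')\ge\Psi_\lambda(U)-\langle\xi,X'-U\rangle-\tfrac{3b}2\|X'-U\|^2.$$
This implies (8). Expanding $\frac12\|X'-Y\|^2$ at $U$ in the same inequality shows that $V\in\partial_{\mathcal M}F(U)$.

Finally, $\langle G,V\rangle=\|G\|^2$, so $\lambda\langle G,Y-U\rangle=\gamma^2+\lambda\langle G,\xi\rangle$. This gives (9). Hence
$$\lambda e(U)\le(\bar\sigma+3bd)\gamma-\gamma^2\le\tfrac14(\bar\sigma+3bd)^2,$$
which implies (10). ∎

**Proof of Lemma 2.** Points returned by a test have the stated properties by definition. Call $W_i$ *accepted* if its test returns nothing and $\|W_i-W_{i+1}\|\le3\delta N_i^3$. For an accepted point, the definition of $b_i$ and (10) give
$$3b_i\|W_i-W_{i+1}\|\le\frac{9\delta}{N_i}\le\delta,\qquad\lambda_ie(W_i)\le\delta^2.\tag{11}$$
For $i=0$ this means $e(W_0)\le\theta$, in which case the test would have returned $W_0$. So $W_0$ is never accepted, and line 2 either returns a point or passes to line 3.

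If the test of $W_n$ returns nothing, then $\Psi_{\lambda_n}(W_n)\ge0$. By (7) with $X'=X$,
$$\tfrac{b_n}2\|W_n-X\|^2\le\Psi_{\lambda_n}(X)\le2\delta^2+\tfrac12N_n^2\delta^2.$$
Thus $\|W_n-X\|\le3\delta N_n^3$, and $W_n$ is accepted.

Line 3 can therefore be reached only with $i<n$. In that case $W:=W_{i+1}$ is accepted, $e(W_i)>0$, and
$$d:=\|W_i-W\|>3\delta N_i^3.$$
Put $\mu_j=2^j\lambda_{i+1}$, $d_j=\|U_j-U_{j-1}\|$ and $\bar\sigma=\max\{\delta,\sigma(U_1),\dots,\sigma(U_m)\}$. By (11), and by (10) with $b=1/18$,
$$\mu_0e(U_0)\le\bar\sigma^2,\qquad\mu_je(U_j)\le\frac{\bar\sigma^2}2+\frac{d_j^2}{72}\quad(1\le j\le m).$$
Since $\mu_j=2\mu_{j-1}$, inequality (7) with $X'=U_{j-1}$ gives
$$\Psi_{\mu_j}(U_j)+\frac{d_j^2}{36}\le\Psi_{\mu_{j-1}}(U_{j-1})+\mu_{j-1}e(U_{j-1}).$$
Summing over $j$ and using $\mu_m=\lambda_i$, we obtain
$$\Psi_{\lambda_i}(U_m)+\frac1{72}\sum_{j=1}^md_j^2\le\Psi_{\lambda_{i+1}}(W)+m\bar\sigma^2.\tag{12}$$

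We now use $U_m$ as a competitor in the step that defines $W_i$. By the Cauchy–Schwarz inequality and $m\le N_i$,
$$\tfrac{3b_i}2\|U_m-W\|^2\le\tfrac32N_i^{-3}\sum_jd_j^2\le\tfrac1{72}\sum_jd_j^2.$$
Hence (7) and (12) give
$$\Psi_{\lambda_i}(W_i)+\tfrac{b_i}2d^2\le\Psi_{\lambda_{i+1}}(W)+m\bar\sigma^2.\tag{13}$$

For a lower bound, use $e(W_i)>0$, then (8) for the step that defines $W$, together with (11):
$$\Psi_{\lambda_i}(W_i)\ge\Psi_{\lambda_{i+1}}(W_i)\ge\Psi_{\lambda_{i+1}}(W)-\frac{9\delta}{N_{i+1}}d-\tfrac32b_{i+1}d^2.$$
We have $N_{i+1}\ge24N_i$ and $b_id>3\delta/N_i$. Therefore $9\delta/N_{i+1}\le b_id/8$ and $\frac32b_{i+1}\le b_i/4$. Substituting in (13) yields
$$m\bar\sigma^2\ge\frac{b_id^2}8>N_i^2\delta^2\ge m^2\delta^2.$$
So $\bar\sigma^2>m\delta^2$. In particular $\bar\sigma>\delta$, so $\bar\sigma$ is the depth of the returned cut. ∎

**Proof of Theorem 1.** Inequality (7) for the initial step, with $X'=X_*$, gives
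$$\lambda_0(F(X)-F_*)+\tfrac12\|X-X_0\|^2\le R^2.\tag{14}$$
With $X'=X_0$ it gives $F(X)\le F(X_0)$. The value $F(X)$ never increases afterwards.

*Accuracy.* Put $\varepsilon_K=R^2/(\lambda_0K^2)$, so that $\theta=\varepsilon_K/(2K)$ in stage $K$. By (14) and induction, the error at the start of stage $K$ is at most $4\varepsilon_K$. Suppose it exceeds $\varepsilon_K$ at the end of the stage, and hence throughout the stage.

Consider a cut $U$ of depth $\sigma$, and let $\ell=F(U)+\langle G,\cdot-U\rangle$. Then $\ell\le F$ on $\mathcal M$, and
$$\ell(Y)=F(X)-\varepsilon_K/K+\sigma\|G\|.$$
Since $Z=KY-(K-1)X$,
$$\ell(Z)\ge F(X)-\varepsilon_K+K\sigma\|G\|\ge\ell(X_*)+K\sigma\|G\|.$$
Thus $\langle G/\|G\|,Z-X_*\rangle\ge K\sigma$. Because $X_*\in B(X_0,R)$, the update of $Z$ decreases $\|Z-X_*\|^2$ by at least $K^2\sigma^2$. The cuts of the stage therefore satisfy
$$\sum\sigma^2\le R^2/K^2=2K\delta^2.\tag{15}$$

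Suppose the stage ended early. The same argument applies with the interrupted call completed. Lemma 2 and (15) then bound the number of doubling steps, including those of that call, by $2K$. This contradicts the rule for ending early.

So all $8K$ calls were made. By (15), at most $2K$ of them returned cuts. The others decreased $F(X)$ by at least $6K\theta=3\varepsilon_K$ in total, so the final error is at most $\varepsilon_K$. This contradiction proves the error bound.

*Number of steps.* We need a crude bound on the index $n$ in Algorithm 1. In a given call, put $a=\|X-Y\|$ and $D=2a^2+3R^2$. We claim that every point $U$ computed in the call satisfies $\|U-Y\|^2\le D$.

This holds for the starting points $X$ and $\Pi_{\mathcal M}(Y)$. Every step has $b\le1/18$ and $\lambda\le\lambda_0$. If its base point $W$ satisfies the claim, then (7) with $X'=X$ and the bound $\lambda_0(F(X)-F_*)\le R^2$ give
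$$\|U-Y\|^2\le2R^2+a^2+\tfrac16\|X-W\|^2\le2R^2+a^2+\tfrac13(a^2+D)=D.$$
This proves the claim.

Let $q=\max\{R,\|X-X_0\|\}$. Then $\|Y-X_0\|\le q$ and $a\le2q/K\le q$. Hence $\|U-X_0\|\le(1+\sqrt5)q\le4q$. By (14), $q\le4^kR$ in the $k$-th call overall. In stage $K$ we have $k\le16K$, so
$$a/\delta\le4^{16K}\sqrt2\,K^{3/2}\le2^{34K}.$$
Induction from $N_1=2^{16}$ gives $N_i\ge136\tau_i$ for $i\ge1$. Taking $i=\log^*K$, we get $N_{i+1}\ge2^{34K}$, and so $n\le\log^*K+1$.

Each call thus uses at most $\log^*K+4$ steps outside line 3. Stage $K$ uses at most $8K(\log^*K+4)+2K$ steps. Summing over the stages and adding the initial step gives at most
$$1+(2K-2)(8\log^*K+34)\le K(16\log^*K+68).\qquad∎$$

**Proof of Theorem 2.** We show that line 1 of Algorithm 1 returns a point whenever $K\ge\kappa$. Let $W=\Pi_{\mathcal M}(Y)$, $U=\mathrm{Step}(W;\lambda_0,b_0)$ and $d=\|U-W\|$. Suppose $U$ is not a descent point, so that $\lambda_0e(U)>\delta^2$.

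The points $X$, $Z$ and $Y$ lie in $B(X_0,\Delta)$. Hence $\|W-Y\|\le a:=\|X-Y\|\le2\Delta/K$ and $\|X-W\|\le2a$. By (7) with $X'=X$,
$$\|U-Y\|^2\le2\delta^2+(1+12b_0)a^2\le9\Delta^2/K^2.$$
Thus $\|U-Y\|\le\rho/2$, and $U,W\in B(X_0,3\Delta)$.

Since $W$ is a nearest point to $Y$,
$$\langle Y-U,W-U\rangle=\tfrac12\big(\|Y-U\|^2+d^2-\|Y-W\|^2\big)\ge d^2/2.$$
By (6), the normal components contribute at most $d^2/4$ to this inner product. Therefore $\|\mathrm P_U(Y-U)\|\ge d/4$. Lemma 3 now gives
$$\gamma=\lambda_0\|G\|\ge d/4-3b_0d\ge6b_0d.$$
By (9),
$$\sigma(U)\gamma>\delta^2+\gamma^2/2\ge\delta\gamma,$$
so $U$ is returned as a cut.

Each stage $K\ge\kappa$ therefore costs at most $16K$ steps. Summing these costs, and applying Theorem 1 to the stages below $\kappa$, proves the bound. ∎

**Proof of Theorem 3.** We first show that
$$F(X)\ge F(X_k)+\langle G_k,X-Y_k\rangle+\frac{\|G_k\|^2}{2\alpha_k}\qquad\text{for all }X\in\mathcal M.\tag{16}$$
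In case (i), this follows from (3) and the descent condition. In case (ii), put $\zeta=L_{Y_k}(X)$. Inequality (3) for $f$ and the strong convexity of $q_k$ give
$$F(X)\ge q_k(\zeta)-\tfrac{\alpha_k}2\|\zeta\|^2\ge F(X_k)+\tfrac{\alpha_k}2\big(\|\zeta-\zeta_k\|^2-\|\zeta\|^2\big),$$
which is (16).

Let $\widetilde Y_k=(1-1/t_k)X_{k-1}+Z_{k-1}/t_k$. Since $Y_k$ is a nearest point to $\widetilde Y_k$, the vector $\widetilde Y_k-Y_k$ is normal at $Y_k$, while $G_k$ is tangent there. So $Y_k$ may be replaced by $\widetilde Y_k$ in (16).

The rest is the Euclidean argument of [3]. Put $v_k=F(X_k)-F_*$. Combine (16) at $X_{k-1}$ and at $X_*$ with weights $1-1/t_k$ and $1/t_k$, and multiply by $2t_k^2/\alpha_k$. Since $t_k^2-t_k=t_{k-1}^2$,
$$\frac2{\alpha_k}\big(t_{k-1}^2v_{k-1}-t_k^2v_k\big)\ge\|Z_k-X_*\|^2-\|Z_{k-1}-X_*\|^2.$$
As $\alpha_k\ge\alpha_{k-1}$ and $v_{k-1}\ge0$, the quantity $2t_k^2v_k/\alpha_k+\|Z_k-X_*\|^2$ is nonincreasing. Its initial value is $\|X_0-X_*\|^2$, and $t_k\ge(k+1)/2$ for $k\ge1$. The bound follows. ∎
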